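# Rounding Euclidean facility location at constant cost: the threshold stretch is √3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much service distances must grow when a fractional solution to a Euclidean facility location problem is rounded with only a constant-factor increase in facility cost. Suppose that each client $j$ is fractionally assigned to facilities within distance $r_j$. In any metric, the rounding of Shmoys, Tardos, & Aardal serves $j$ within distance $3r_j$. For Euclidean space of arbitrary dimension, we give a deterministic polynomial-time algorithm that serves every client within $(\sqrt3+\epsilon)r_j$ and increases the facility cost by a factor of $O(\epsilon^{-3})$. In particular, we can come within a factor of $\sqrt3+\epsilon$ of the optimal radius for the Euclidean $k$-supplier problem by using $O(k/\epsilon^3)$ facilities.

We obtain the same distances, by a randomized algorithm, when facilities have arbitrary capacities and demands may be split. In this case, capacities are exceeded by a factor of at most $1+\epsilon$, and the cost grows by a factor of $2^{O(1/\epsilon^2)}$. Both results extend to $\ell_p$, $1\le p\le2$, with $3^{1/p}$ in place of $\sqrt3$. When the dimension is unbounded, no smaller stretch can be achieved at a constant factor in cost.

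## 1 Introduction

We shall study rounding algorithms for facility location that give a guarantee to every client. There is a set of clients and a set of potential facilities, and opening facility $i$ costs $f_i$. We are handed a fractional solution in which each client $j$ uses only facilities within distance $r_j$. An integer solution has *stretch* $b$ if it serves each client $j$ within distance $br_j$. The first constant performance guarantee for metric facility location, due to Shmoys, Tardos, & Aardal [21], rests on the fact that stretch 3 can always be achieved without increasing the facility cost.

The filtering step that precedes this rounding, which is due to Lin & Vitter [16], already gives up a constant factor in the facility cost. It is therefore natural to ask what stretch can be bought for a further constant factor. In general metrics nothing is gained, since any set covering instance can be written with client-facility distances 1 and 3. Our main result is that in Euclidean space the threshold is $\sqrt3$. Thus *squared* Euclidean distances, which violate the triangle inequality and for which the argument of [21] loses a factor of 9, can be rounded with a loss arbitrarily close to the factor of 3 that holds for metrics.

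Most work since [21] has concerned the total cost. For general metrics, the approximation threshold of about 1.463 has now essentially been reached; see Hajiaghayi, Mahdian, & Mirrokni [10] for this result and its history. Lee & Shin [15] studied high-dimensional Euclidean instances. Byrka et al. [5] gave a rounding for squared Euclidean distances that preserves the facility cost in expectation and loses a factor of $11/3$ in expected assignment cost. A bound on the expectation, however, says nothing about the worst-served client. Guarantees for every client in general metrics were given by Harris, Li, Pensyl, Srinivasan, & Trinh [11] and by Dabas, Khuller, & Maiti [7], with stretch no better than 3.

The results closest to ours concern the *$k$-supplier problem*, in which $k$ facilities are to be chosen so as to minimize the largest service distance. Hochbaum & Shmoys [12] gave a 3-approximation algorithm. For Euclidean instances, Nagarajan, Schieber, & Shachnai [17] improved the factor to $1+\sqrt3\approx2.73$, and Lee, Nagarajan, & Wang [14] extended this to clients with different radii. Feder & Greene [8] showed that a factor below $\sqrt7\approx 2.65$ is $\mathcal{NP}$-hard. If $O(k)$ facilities are allowed, then the packing argument behind [17] gives $1+\sqrt2+\epsilon$, because a unit ball contains only $O(1/\epsilon)$ points at pairwise distances above $\sqrt2+\epsilon$. We know of no better bound that is independent of the dimension. In fixed dimension, Bandyapadhyay, Bhowmick, Inamdar, & Varadarajan [4] showed that stretch $1+\epsilon$ suffices for a related capacitated covering problem, at a cost that depends on the dimension.

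We achieve stretch $\sqrt3+\epsilon$ for arbitrary facility costs and radii, first without capacities and then with them. The constant comes from a three-step random walk, as in Ball's observation [2] that Hilbert space has Markov type 2. That is a statement about averages, and our task is to turn it into one about all clients. We first filter the fractional solution by *direction*, so that the average is small at each facility separately. We then show that a bounded amount of progress at a facility covers all of its clients, however many there are. Our measure of progress adapts the analysis of enclosing balls by Bădoiu & Clarkson [1]. The cost factors are large, and so we do not improve the guarantees known for total cost or for exactly $k$ facilities.

To show that the stretch is best possible, we use the problem of covering sets by subsets with one element fewer. It was studied by Guruswami & Sandeep [9], and was linked to geometric clustering by Cohen-Addad, Karthik, & Lee [6]. We include a self-contained proof of the bound that we need, by a counting argument in the spirit of the container method [3, 19].

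## 2 The uncapacitated problem

In this section, we are given a set $F$ of facilities with costs $f_i\ge0$, and a set $D$ of clients. We identify each of them with its position in a Euclidean space; several may share a position. It is convenient to work with the squared distances
$$c_{ij}=\|i-j\|^2 .$$
Our algorithms need only these values on $F\cup D$, which we assume to be rational. A *fractional solution* is a pair $(x,y)$ such that
$$\sum_{i\in F}x_{ij}=1\quad\text{for each } j\in D, \tag{1}$$
$$0\le x_{ij}\le y_i\quad\text{for each } i\in F,\ j\in D. \tag{2}$$
Its facility cost is $f(y)=\sum_i f_iy_i$. As in [21], we call $x$ *$g$-close* if $x_{ij}>0$ implies $c_{ij}\le g_j$. Since $c$ is a squared distance, stretch $\sqrt3$ corresponds to a $3g$-close solution. Applied to the metric $\sqrt c$, Lemma 2 of [21] reads as follows.

**Lemma 1** *Given a $g$-close fractional solution $(x,y)$, one can find in polynomial time a set of facilities of cost at most $f(y)$ that has a member within distance $3\sqrt{g_j}$ of each client $j$.*

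Fix a rational $\epsilon\in(0,1/2]$, and let $\lambda=3+4\epsilon$. We say that facility $h$ *covers* client $j$ if $c_{hj}\le\lambda g_j$.

Our filtering step removes the facilities that lie on the opposite side of a client from the bulk of its assignment. Given an assignment $\bar x$, let $m_j=\sum_i\bar x_{ij}\,i$ be the centroid of the facilities used by $j$. We call $\bar x$ *balanced* if
$$\bar x_{ij}>0\ \Rightarrow\ \langle i-j,\,m_j-j\rangle\ \ge\ \tfrac14\|m_j-j\|^2-\epsilon g_j. \tag{3}$$

**Lemma 2** *Given a $g$-close assignment $x\ge0$ that satisfies (1), we can find in polynomial time a balanced assignment $\bar x$ that satisfies (1) and $0\le\bar x\le(2/\epsilon)x$.*

**Proof:** We treat each client $j$ separately, and place the origin at $j$. If $g_j=0$, then (3) already holds. Otherwise, we maintain a set $A$, initially $\{i:x_{ij}>0\}$, with weight $w=\sum_{i\in A}x_{ij}$ and centroid $m=\frac1w\sum_{i\in A}x_{ij}\,i$. While some $i\in A$ has $\langle i,m\rangle<\frac14\|m\|^2-\epsilon g_j$, we delete it. A last remaining facility is never deleted. At the end, we set $\bar x_{ij}=x_{ij}/w$ for $i\in A$, and $\bar x_{ij}=0$ otherwise.

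We must show that $w\ge\epsilon/2$. Deleting $i$ gives the weight $w'=w-x_{ij}$ and the centroid $m'=m+(x_{ij}/w')(m-i)$. Since $\langle m,m-i\rangle>\frac34\|m\|^2+\epsilon g_j$,
$$\|m'\|^2+\epsilon g_j\ \ge\ \|m\|^2+\epsilon g_j+\frac{2x_{ij}}{w'}\Big(\tfrac34\|m\|^2+\epsilon g_j\Big)\ \ge\ \frac{w}{w'}\big(\|m\|^2+\epsilon g_j\big).$$
Hence $w(\|m\|^2+\epsilon g_j)$ never decreases. It is at least $\epsilon g_j$ at the start, and $\|m\|^2\le g_j$ throughout. Thus $w\ge\epsilon/(1+\epsilon)\ge\epsilon/2$. ■

From now on, $\bar x$ is balanced and $g$-close, and $N_i=\{j:\bar x_{ij}>0\}$. A probability distribution $\pi$ on clients induces the distribution $\nu_\pi(h)=\sum_j\pi_j\bar x_{hj}$ on facilities. The next lemma says that, on average, the clients of one facility are covered by each other's facilities.

**Lemma 3** *For each $i\in F$ and each distribution $\pi$ on $N_i$,*
$$\sum_{j}\sum_{h}\pi_j\,\nu_\pi(h)\,(\lambda g_j-c_{hj})\ \ge\ 2\epsilon\sum_j\pi_jg_j .$$

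**Proof:** Place the origin at $i$, and let $a=\sum_j\pi_j\,j$ and $b=\sum_j\pi_jm_j$. Then
$$\sum_j\sum_h\pi_j\nu_\pi(h)c_{hj}=\sum_j\pi_jc_{ij}+\sum_j\pi_j\sum_h\bar x_{hj}c_{hi}-2\langle a,b\rangle. \tag{4}$$
In the first term, $c_{ij}\le g_j$. For the second, (3) gives
$$\sum_h\bar x_{hj}c_{hi}=\sum_h\bar x_{hj}c_{hj}+c_{ij}-2\langle m_j-j,\,i-j\rangle\le(2+2\epsilon)g_j-\tfrac12\|m_j-j\|^2 .$$
For the third, $\|a+b\|^2\ge0$ and convexity give
$$-2\langle a,b\rangle\le\tfrac12\|a-b\|^2\le\tfrac12\sum_j\pi_j\|m_j-j\|^2 .$$
Hence (4) is at most $(3+2\epsilon)\sum_j\pi_jg_j$, as required. ■

If we measured progress by the number of uncovered clients, we would lose a logarithmic factor. We shall instead measure how widely they are spread. For a distribution $\pi$ on clients, let
$$z_\pi=\sum_j\pi_j\,j\qquad\text{and}\qquad\psi(\pi)=\sum_j\pi_j\big(\|j-z_\pi\|^2-\lambda g_j\big).$$
By expanding the squares, we see that for each $h\in F$ and $s\in[0,1]$,
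$$\sum_j\pi_j(c_{hj}-\lambda g_j)=\psi(\pi)+\|h-z_\pi\|^2, \tag{5}$$
$$\psi\big((1-s)\pi+s\pi'\big)=(1-s)\psi(\pi)+s\psi(\pi')+s(1-s)\|z_\pi-z_{\pi'}\|^2. \tag{6}$$
For a nonempty set $U$ of clients, let $\psi(U)$ be the maximum of $\psi(\pi)$ over distributions on $U$. This is the value of a convex quadratic program, and so it can be computed exactly in polynomial time [13]. For $G>0$, define
$$\phi_G(U)=1+\frac{\psi(U)}{2\lambda G},\qquad\phi_G(\emptyset)=0 .$$
Let $U^h$ denote the set of clients in $U$ that $h$ does not cover, and let $\kappa=\epsilon^2/(2592\lambda^2)$.

**Lemma 4** *Let $G>0$, and let $U$ be a nonempty subset of $N_i$ such that $G/36\le g_j\le G$ for each $j\in U$. On the subsets of $U$, the function $\phi_G$ is monotone and takes values in $[0,1]$. Furthermore, there is a distribution $\pi$ on $U$ such that*
$$\sum_h\nu_\pi(h)\big(\phi_G(U)-\phi_G(U^h)\big)\ge\kappa .$$

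**Proof:** Every distribution $\pi$ on $U$ has $\psi(\pi)\ge-\lambda G$, and (5) with $h=i$ shows that $\psi(\pi)\le0$. Thus $\phi_G$ lies in $[1/2,1]$ on nonempty subsets, and the first claim follows.

Let $\pi$ attain $\psi(U)$, and write $z=z_\pi$. Letting $s$ tend to 0 in (6), we find that each distribution $\pi'$ on $U$ satisfies
$$\psi(\pi')+\|z-z_{\pi'}\|^2\le\psi(U). \tag{7}$$
Let $t_h=\sum_j\pi_j(\lambda g_j-c_{hj})$, which by (5) equals $-\psi(U)-\|h-z\|^2$. We claim that
$$\phi_G(U)-\phi_G(U^h)\ \ge\ \frac{\max\{t_h,0\}^2}{8\lambda^2G^2}. \tag{8}$$
We may assume that $t_h>0$, so that both $t_h$ and $\|h-z\|^2$ are at most $\lambda G$. If $U^h$ is empty, then the left side is at least $1/2$, and (8) holds.

Otherwise, let $\pi'$ attain $\psi(U^h)$, and write $z'=z_{\pi'}$. Since $h$ covers no client in $U^h$, (5) gives $\psi(U^h)+\|h-z'\|^2>0$. Together with (7), this yields
$$
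\begin{aligned}
t_h&<\psi(U^h)-\psi(U)+\|h-z'\|^2-\|h-z\|^2\\
&\le-\|z-z'\|^2+\|h-z'\|^2-\|h-z\|^2\ =\ 2\langle h-z,\,z-z'\rangle .
\end{aligned}
$$
By the Cauchy-Schwarz inequality and (7),
$$t_h^2\le4\lambda G\|z-z'\|^2\le4\lambda G\big(\psi(U)-\psi(U^h)\big),$$
which proves (8).

Lemma 3 gives $\sum_h\nu_\pi(h)t_h\ge\epsilon G/18$. Since $\max\{t,0\}^2$ is convex and nondecreasing, averaging (8) over $\nu_\pi$ completes the proof. ■

**Lemma 5** *Given a balanced $g$-close fractional solution $(\bar x,\bar y)$, we can find in polynomial time a set of facilities that covers every client and costs at most $(1+1/\kappa)f(\bar y)$.*

**Proof:** The algorithm has two phases. In the first, we open the facilities given by Lemma 1. Suppose that $j,j'\in N_i$ and $g_j\ge36g_{j'}$. Then the open facility nearest to $j'$ is within distance $\sqrt{g_j}+4\sqrt{g_{j'}}\le\frac53\sqrt{g_j}$ of $j$, and so it covers $j$. Taking $j'=j$, we also see that every client with $g_j=0$ is covered.

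Let $U_i$ denote the set of clients in $N_i$ that are currently uncovered, and call $i$ *active* if $U_i\ne\emptyset$. For each $i$ that is active after the first phase, fix $G_i=\max_{j\in U_i}g_j$. We have just shown that $G_i>0$ and that $G_i/36\le g_j\le G_i$ for $j\in U_i$, and this remains true as $U_i$ shrinks. Let $A$ be the current set of active facilities, and define
$$\Phi=\sum_{i\in A}f_i\,\bar y_i\,\phi_{G_i}(U_i).$$
Let $\Delta_h$ be the amount by which $\Phi$ would decrease if $h$ were opened. In the second phase, as long as $A\neq\emptyset$, we open some $h\in A$ with $\Delta_h\ge\kappa f_h$.

We must show that such a facility exists. For $i\in A$, let $\pi$ be the distribution on $U_i$ given by Lemma 4. Every facility used by an uncovered client is active, and so $\nu_\pi$ is supported on $A$. Moreover, $\nu_\pi(h)\le\bar y_h$ by (2). Hence
$$\sum_{h\in A}\bar y_h\Delta_h=\sum_{i\in A}f_i\bar y_i\sum_{h\in A}\bar y_h\big(\phi_{G_i}(U_i)-\phi_{G_i}(U_i^h)\big)\ \ge\ \kappa\sum_{i\in A}\bar y_if_i .$$
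Since $\bar y$ is positive on $A$, some $h\in A$ has $\Delta_h\ge\kappa f_h$.

Opening $h$ covers all of $U_h$, and so there are at most $|D|$ iterations. The potential starts at no more than $f(\bar y)$ and ends at 0. Thus the second phase costs at most $f(\bar y)/\kappa$. ■

We now apply Lemma 2, set $\bar y=(2/\epsilon)y$, and apply Lemma 5. Replacing $\epsilon$ by $\epsilon/4$ gives our main result.

**Theorem 6** *For squared Euclidean distances in any dimension, and any $\epsilon\in(0,1]$, a $g$-close fractional solution $(x,y)$ can be rounded, in deterministic polynomial time, to a $(3+\epsilon)g$-close integer solution of facility cost $O(\epsilon^{-3})f(y)$.*

Next consider rational points in $\ell_p$, for a fixed rational $p\in[1,2]$. Schoenberg [20] showed that a symmetric matrix $c$ with zero diagonal consists of squared Euclidean distances if and only if $\sum_{a,b}\xi_a\xi_bc_{ab}\le0$ whenever $\sum_a\xi_a=0$, and that $c_{ab}=\|a-b\|_p^p$ has this property.

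These values may be irrational, but this is easy to repair. Suppose that there are $n$ distinct points. We add $\eta>0$ to each off-diagonal entry, and round it symmetrically to a rational with error at most $\eta/n$. The first step lowers the quadratic form by $\eta\|\xi\|^2$, and the second raises it by at most as much. For small $\eta$, the entries change by a factor of at most $1+\epsilon$. Theorem 6 therefore gives stretch $3^{1/p}+O(\epsilon)$.

For the $k$-supplier problem, we set $f_i=1$, and round a fractional solution of cost at most $k$ that is $g$-close for the least possible common value of the $g_j$. This value is one of the $c_{ij}$, and can be found by linear programming.

We can also start from an arbitrary fractional solution and filter as in [16, 21]. By Markov's inequality, at least an $\epsilon/(1+\epsilon)$ fraction of each client's assignment lies within $1+\epsilon$ times its average distance. Keeping only this part and rescaling multiplies the facility cost by $O(1/\epsilon)$.

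**Theorem 7** *Fix a rational $p\in[1,2]$ and $\epsilon\in(0,1]$. For points in $\ell_p$ of any dimension, each of the following can be done in deterministic polynomial time:*

1. *round a fractional solution $(x,y)$ with stretch $3^{1/p}+\epsilon$ and facility cost $O(\epsilon^{-3})f(y)$;*
2. *find $O(k/\epsilon^3)$ facilities that serve all clients within $3^{1/p}+\epsilon$ times the optimal $k$-supplier radius;*
3. *round a fractional solution $(x,y)$, at facility cost $O(\epsilon^{-4})f(y)$, so that each client $j$ is served within distance $(3^{1/p}+\epsilon)\sum_ix_{ij}\|i-j\|_p$.*

## 3 The capacitated problem

In this section, each client has a demand $d_j>0$, which may be split among open facilities, and each facility has a capacity $u_i>0$. A fractional solution must satisfy (1), (2), and
$$y_i\le1,\qquad\sum_jd_jx_{ij}\le u_iy_i,\qquad\text{for each }i\in F. \tag{9}$$
Some overloading cannot be avoided. Section 3 of [21] gives instances, with all locations at one point, on which respecting the capacities costs an unbounded factor more than $f(y)$.

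The algorithm of Lemma 5 may send any amount of demand to a single facility, and so we need a different one. We shall split the clients of each facility into a bounded number of groups, and give each group a distribution of substitute facilities. These distributions are chosen so that no facility is asked to substitute for too much demand.

Let $(x,y)$ be a $g$-close fractional solution. We begin by filtering twice. For each client $j$, choose a median capacity $\mu_j$, so that $x$ assigns at least half of $j$ to facilities with $u_i\le\mu_j$, and at least half to facilities with $u_i\ge\mu_j$. We keep only the former, rescale to restore (1), and then apply Lemma 2. Let $\bar x$ be the result, and let $\bar y=(4/\epsilon)y$. Then $\bar x$ is balanced and $g$-close, and
$$\bar x_{ij}\le\bar y_i\le4/\epsilon,\qquad\sum_jd_j\bar x_{ij}\le u_i\bar y_i. \tag{10}$$

Let $F'=\{i:N_i\ne\emptyset\}$, and for $i\in F'$ let $\gamma_i=\min_{j\in N_i}g_j$. Choose a client $j$ that attains this minimum, and let $B_i=\{h:x_{hj}>0,\ u_h\ge\mu_j\}$. Then $\sum_{h\in B_i}\bar y_h\ge1$, and each $h\in B_i$ has $u_h\ge u_i$ and $\|h-i\|\le2\sqrt{\gamma_i}$. The first lemma provides substitutes for those clients of $i$ whose $g_j$ is much larger than $\gamma_i$.

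**Lemma 8** *We can find in polynomial time distributions $\theta_i$ on $F$, for $i\in F'$, such that for each $h\in F$,*

1. *$\theta_i(h)\le2\bar y_h$, and $\theta_i(h)>0$ implies $\|h-i\|\le8\sqrt{\gamma_i}$;*
2. *$\sum_{i\in F'}u_i\bar y_i\theta_i(h)\le8u_h\bar y_h$.*

**Proof:** For each integer $a$, we treat the class $F_a=\{i\in F':2^a\le u_i<2^{a+1}\}$ separately. Scan it in nondecreasing order of $\gamma_i$. If $B_i$ meets $B_{i'}$ for some earlier center $i'$, then $i$ joins the cluster of one such center. Otherwise, $i$ becomes the center of a new cluster. In either case, $i$ is within $4\sqrt{\gamma_i}$ of its center.

For each cluster, with center $i'$, we divide part of a line into intervals. The members of $B_{i'}$ share $[-1,0)$ in proportion to $\bar y$. Starting at 0, the members $i$ of the cluster then receive consecutive intervals of length $\bar y_i$, in the order scanned. To draw from $\theta_i$, choose $s$ uniformly in the interval that $i$ received as a member of the cluster, choose $s'$ uniformly in $[s-1,s)$, and output the owner $h$ of $s'$.

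Either $h\in B_{i'}$, or $h$ is a member scanned no later than $i$. Thus $h$ is within $4\sqrt{\gamma_i}$ of $i'$, and hence within $8\sqrt{\gamma_i}$ of $i$. The sets $B_{i'}$ of the centers are disjoint, and so $h$ owns a total length of at most $2\bar y_h$ over all clusters of $F_a$. It owns nothing unless $u_h\ge2^a$.

Since $s'$ has density at most 1, we get $\theta_i(h)\le2\bar y_h$. Each point $s'$ is reached only from a set of points $s$ of length at most 1, and so we also get $\sum_{i\in F_a}\bar y_i\theta_i(h)\le2\bar y_h$. Multiplying this by $2^{a+1}$ and summing over all $a$ with $2^a\le u_h$ gives the second claim. ■

A *group* of facility $i$ is a set $Q\subseteq N_i$ together with a distribution $\nu_Q$ on $F$. Its demand is $d(Q)=\sum_{j\in Q}d_j\bar x_{ij}$. For a parameter $T\ge2$, we shall open each facility $h$ independently with probability $q_h=\min\{1,T\bar y_h\}$. Let $\hat\nu_Q(h)=\nu_Q(h)/q_h$ if $h$ is open, and let $\hat\nu_Q(h)=0$ otherwise. Set $L=800$. We call $Q$ *good* if
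$$\sum_{h\text{ covers }j}\hat\nu_Q(h)\ \ge\ \frac{\epsilon}{2L}\qquad\text{for every }j\in Q .$$

**Lemma 9** *There is a constant $K=2^{O(1/\epsilon^2)}$ for which we can partition each $N_i$, in polynomial time, into at most $K$ groups such that*

1. *$\sum_Qd(Q)\nu_Q(h)\le Ku_h\bar y_h$ for each $h\in F$, where the sum is over the groups of all facilities;*
2. *for any $T\ge2$, each group is good with probability at least $1-8L^4/(\epsilon^2T)$.*

**Proof:** Fix $i\in F'$. The clients in $N_i$ with $g_j\ge144\gamma_i$ form the *far* group, which has the distribution $\theta_i$. Each facility in its support is within $\sqrt{g_j}+8\sqrt{\gamma_i}\le\frac53\sqrt{g_j}$ of each of these clients, and hence covers them all.

If any clients remain, then $\gamma_i>0$. Scale so that $\gamma_i=1$, and place the origin at $i$. Each remaining client has $1\le g_j<144$ and $\|j\|<12$, and each facility $h$ that it uses has $\|h\|<24$. The vectors
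$$v_j=(\lambda g_j-\|j\|^2,\,-1,\,2j)\qquad\text{and}\qquad w_h=(1,\,\|h\|^2,\,h)$$
then have norm at most $L$, and $\langle v_j,w_h\rangle=\lambda g_j-c_{hj}\le L$. Write $v(\pi)=\sum_j\pi_jv_j$ and $w(\nu)=\sum_h\nu(h)w_h$. By Lemma 3, each distribution $\pi$ on the remaining clients satisfies
$$\langle v(\pi),w(\nu_\pi)\rangle\ge2\epsilon. \tag{11}$$

We form the *near* groups one at a time. In step $t$, let $R_t$ be the set of clients in $N_i$ not yet grouped. Let $\pi^t$ be the distribution on $R_t$ proportional to $d_j\bar x_{ij}$, and let $\nu^t=\nu_{\pi^t}$. The next group is
$$Q_t=\{j\in R_t:\langle v_j,w(\nu^t)\rangle\ge\epsilon\},$$
with the distribution $\nu^t$. It is nonempty by (11).

To bound the number of steps, suppose that there are at least $2^r$, and arrange the first $2^r$ in order as the leaves of a complete binary tree. Label each node with the average of $w(\nu^t)$ over the leaves below it. Consider an internal node, and let $\pi'$ and $\pi''$ be the averages of $\pi^t$ below its earlier and later child. These children have the labels $w'=w(\nu_{\pi'})$ and $w''=w(\nu_{\pi''})$.

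Each client in the support of $\pi''$ was rejected in all of the earlier steps, and so $\langle v(\pi''),w'\rangle<\epsilon$. On the other hand, $\langle v(\pi''),w''\rangle\ge2\epsilon$ by (11). Hence $\|w'-w''\|>\epsilon/L$, and
$$\frac{\|w'\|^2+\|w''\|^2}{2}>\Big\|\frac{w'+w''}{2}\Big\|^2+\frac{\epsilon^2}{4L^2}.$$
Thus the mean squared norm of the labels grows by more than $\epsilon^2/(4L^2)$ from each level of the tree to the next. It never exceeds $L^2$, and so $r<4L^4/\epsilon^2$. If we set $K=2^{\lceil4L^4/\epsilon^2\rceil}+8$, then there are at most $K-8$ near groups.

For the first claim, note that
$$d(Q_t)\,\nu^t(h)\le\sum_{j\in R_t}d_j\bar x_{ij}\bar x_{hj}.$$
Sum this over $t$ and $i$. By (1) and (10), the near groups contribute at most $(K-8)u_h\bar y_h$. The far group of $i$ has demand at most $u_i\bar y_i$, and so by Lemma 8 the far groups contribute at most $8u_h\bar y_h$.

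For the second claim, the variables $\hat\nu_Q(h)$, $h\in F$, are independent with means $\nu_Q(h)$. Every group has $\nu_Q\le2\bar y$, and so their variances sum to at most
$$\sum_{h:\,0<q_h<1}\frac{\nu_Q(h)^2}{T\bar y_h}\le\frac2T .$$
A far group is good if $\sum_h\hat\nu_Q(h)\ge1/2$. By Chebyshev's inequality, this fails with probability at most $8/T$.

For a near group, $E\|w(\hat\nu_Q)-w(\nu_Q)\|^2\le2L^2/T$. Hence this norm exceeds $\epsilon/(2L)$ with probability at most $8L^4/(\epsilon^2T)$. If it does not, then every $j\in Q$ has
$$\sum_h\hat\nu_Q(h)\langle v_j,w_h\rangle\ge\epsilon/2 .$$
Each inner product is at most $L$, and is negative unless $h$ covers $j$. Thus $Q$ is good. ■

**Lemma 10** *There is a constant $V=2^{O(1/\epsilon^2)}$, $V\ge1$, with the following property. Given a $g$-close fractional solution $(x,y)$, we can find in expected polynomial time a set of facilities of expected cost $2^{O(1/\epsilon^2)}f(y)$, and a $\lambda g$-close assignment to them that sends demand at most $Vu_h$ to each facility $h$.*

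**Proof:** The algorithm works in rounds. In each round, we filter the current solution, form the groups, and open facilities at random with $T=128KL^4/\epsilon^3$. Call a facility *settled* if it is opened in this round or if all of its groups are good. By Lemma 9, a facility is unsettled with probability at most $\epsilon/16$.

For $j\in N_i$, let $Q(i,j)$ be the group of $i$ that contains $j$. If $h$ is opened in this round and covers $j$, let
$$z_{hj}=\bar x_{hj}+\sum_{i:\,j\in N_i}\bar x_{ij}\,\hat\nu_{Q(i,j)}(h);$$
otherwise, let $z_{hj}=0$. For an open facility, $\bar y_h/q_h=\max\{\bar y_h,1/T\}\le4/\epsilon$. Hence (10) and Lemma 9 give
$$\sum_jd_jz_{hj}\le4(K+1)u_h/\epsilon .$$
If $\bar x$ assigns at least half of $j$ to settled facilities, then $\sum_hz_{hj}\ge\epsilon/(4L)$. We assign each such client in proportion to $z_{hj}$, and remove it. The demand sent to $h$ is at most $Vu_h$, where $V=16L(K+1)/\epsilon^2$.

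For each remaining client, we restrict $\bar x$ to the unsettled facilities and rescale it, by a factor of at most 2. We set $y_i'=2\bar y_i$ if $i$ is unsettled, and $y'_i=0$ otherwise. An unsettled facility was not opened, and so $\bar y_i<1/T$ and $y_i'\le1$. We thus have a $g$-close solution to (1), (2), and (9) for the remaining clients, with which we start the next round. An open facility has $y'_h=0$, and so it receives no demand in later rounds.

The expected cost of the round is at most $(4T/\epsilon)f(y)$, and
$$E[f(y')]\le\frac{\epsilon}{16}\cdot\frac8\epsilon\,f(y)=\frac{f(y)}2 .$$
Hence the expected total cost is at most $(8T/\epsilon)f(y)$. By Markov's inequality, each client survives a round with probability at most $\epsilon/8$, and so the expected number of rounds is $O(1+\log|D|)$. ■

It remains to reduce the overloading. First open every facility with $y_i>\epsilon/V$, at a cost of at most $(V/\epsilon)f(y)$. If $x$ assigns at least $1-\epsilon$ of a client to these facilities, then assign all of it to them, in proportion to $x$. Each of them receives at most $u_i/(1-\epsilon)$.

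Restrict every other client to the other facilities, and rescale its assignment by a factor of at most $1/\epsilon$. Together with the values $Vy_i/\epsilon\le1$, this is a fractional solution for the reduced capacities $u_i/V$. Lemma 10 rounds it within the true capacities. Finally, we repeat the algorithm until its cost is at most twice the bound on its expectation, and replace $\epsilon$ by $\epsilon/4$.

**Theorem 11** *Fix $\epsilon\in(0,1]$. Consider squared Euclidean distances in any dimension, with arbitrary capacities and splittable demands. A $g$-close fractional solution $(x,y)$ can be rounded, in expected polynomial time, to a set of facilities of cost $2^{O(1/\epsilon^2)}f(y)$ and a $(3+\epsilon)g$-close assignment to them that sends demand at most $(1+\epsilon)u_i$ to each facility $i$.*

By the argument preceding Theorem 7, this gives stretch $3^{1/p}+\epsilon$ in $\ell_p$ for each rational $p\in[1,2]$, with the same bounds on cost and load.

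## 4 A matching lower bound

In this section, we show that the stretch cannot be improved, even with unit costs, equal radii, and no capacities. All locations will be 0-1 vectors, so that $c_{ij}=\|i-j\|_p^p$ is the Hamming distance for every $p$.

Fix $r\ge3$. Let $H$ be a hypergraph whose vertices are divided into parts $V_1,\dots,V_r$, and each of whose edges has exactly one vertex in each part. By adding isolated vertices, we may assume that all parts have the same size $m$. Let $\tau\ge1$ be the minimum size of a vertex cover of $H$. Set
$$\delta=\frac1{8rm},\qquad s_t=\Big(\frac{9m}{\delta}\Big)^{r+1-t}\quad(0\le t\le r),\qquad n=\frac{rms_1}{\delta^2},\qquad\sigma=\frac{n^{r-1}}m .$$

We represent a tuple $a\in\{1,\dots,n\}^r$ by the vector in $\{0,1\}^{rn}$ that has ones in the positions $(t,a_t)$. Its *$t$-face* is obtained by changing the $t$th of these ones to zero. A tuple is at Hamming distance 1 from its own $r$ faces. By parity, it is at Hamming distance at least 3 from every other face.

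Every face is a facility of cost 1. We give each $t$-face $i$ an independent, uniformly random label $\ell(i)\in V_t$. The clients are those tuples whose $r$ faces have labels that form an edge of $H$. For fixed $r$, this instance has polynomial size.

**Lemma 12** *With probability at least $3/4$, both of the following hold:*

1. *each fractional vertex cover of $H$ of value $z$ yields a 1-close fractional solution of cost at most $2\sigma z$, which is integer if the cover is;*
2. *if $S\subseteq F$ and each client $j$ has $c_{ij}<3$ for some $i\in S$, then $|S|\ge\sigma\tau/2$.*

**Proof:** We first identify a small family of tests that the labels are likely to pass, and then use it to extract a vertex cover from $S$.

A *$t$-list* $A$ assigns a subset of $V_t$ to each $t$-face. For a tuple $a$, we write $A(a)$ for its value on the $t$-face of $a$. Given a $t'$-list $A_{t'}$ for each $t'\ne t$, let $B(a)$ be the set of $v\in V_t$ that form an edge with one vertex from each set $A_{t'}(a)$. Write $(i,b)$ for the tuple with $t$-face $i$ and $t$th entry $b$. Any numbers $b_1,\dots,b_{s_t}\in\{1,\dots,n\}$ then define a *derived* $t$-list
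$$A(i)=V_t\setminus\bigcup_{q=1}^{s_t}B(i,b_q). \tag{12}$$
For each $t'$ and $q$, this formula reads only $n^{r-2}$ values of $A_{t'}$, and these values determine the result. Hence there are at most $2^M$ derived $t$-lists in all, where $M=rms_1n^{r-2}=\delta^2n^{r-1}$. This family does not depend on the labels.

For a fixed $t$-list $A$, consider the inequality
$$\Pr_i\,[\ell(i)\in A(i)]\ \le\ \frac{E_i\,|A(i)|}{m}+\delta, \tag{13}$$
where $i$ is a uniformly chosen $t$-face. By Hoeffding's inequality, the labels violate (13) with probability at most $e^{-2M}$. Since $r(2^M+m)e^{-2M}\le1/4$, we may assume that (13) holds, for every $t$, for all derived lists and for all constant lists $A(i)=\{v\}$.

The constant lists show that each vertex is the label of at most $2\sigma$ faces. We obtain the first claim by letting $y_i$ be the weight of $\ell(i)$ in the given cover.

For the second claim, note that $S$ contains a face of every client. For each $t$, start with the $t$-list given by $A_t(i)=\emptyset$ for $i\in S$, and $A_t(i)=\{\ell(i)\}$ otherwise. Call a tuple $a$ *bad* if $A_1(a)\times\dots\times A_r(a)$ contains an edge of $H$. Initially, no tuple is bad. For $t=1,\dots,r$, we shall replace $A_t$ by a list $A_t'$ derived from the other current lists, so that

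(P1) $A_t(i)\subseteq A'_t(i)$ for all but a $\delta$ fraction of the $t$-faces;

(P2) after step $t$, at most a $3m/s_t$ fraction of the tuples is bad.

Choose $b_1,\dots,b_{s_t}$ in (12) independently and uniformly. If $A_t(i)\not\subseteq A'_t(i)$, then some tuple $(i,b_q)$ was bad before this step. The expected fraction of such faces is therefore at most $s_t\cdot3m/s_{t-1}=\delta/3$.

If $(i,b)$ is bad after this step, then some vertex $v$ lies in $B(i,b)$ but in none of the sets $B(i,b_q)$. For fixed $i$ and $v$ and a uniform $b$, this has probability at most $1/(s_t+1)$, by symmetry. Thus the expected fraction of bad tuples is at most $m/s_t$. By Markov's inequality, each of (P1) and (P2) fails with probability at most $1/3$, and so some choice satisfies both.

Let $S_t$ be the set of $t$-faces in $S$. The list $A_t$ is unchanged before step $t$. Hence (P1) shows that $\ell(i)\in A'_t(i)$ for at least a $1-|S_t|/n^{r-1}-\delta$ fraction of the $t$-faces. By (13),
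$$E_i\,|V_t\setminus A_t'(i)|\le|S_t|/\sigma+2\delta m .$$
The set $\bigcup_t(V_t\setminus A'_t(a))$ therefore has average size at most $|S|/\sigma+1/4$ over all tuples $a$. It is a vertex cover whenever $a$ is not bad, and by (P2) this holds for at least $3/4$ of the tuples. Thus $\frac34\tau\le|S|/\sigma+\frac14$, and so $|S|\ge\sigma\tau/2$. ■

We apply the lemma twice. First, let $r$ be even, and let each part consist of one special vertex and $r$ ordinary ones. The edges are all choices of one vertex from each part that include at least $r/2$ special vertices. Giving each special vertex weight $2/r$ yields a fractional cover of value 2. An integer cover contains either all ordinary vertices of some part or more than $r/2$ special vertices, and so $\tau>r/2$. Hence rounding with stretch below $3^{1/p}$ increases the cost by a factor of more than $r/16$.

Second, Sachdeva & Saket [18] proved that for each $r\ge4$ it is $\mathcal{NP}$-hard to approximate $\tau$ in such $r$-partite hypergraphs within any constant factor less than $r/2-1+1/(2r)$. Suppose that some algorithm for the $k$-supplier problem opens at most $\rho k$ facilities and comes within a factor $b<3^{1/p}$ of the optimal radius. We run it on our instance for every $k$, and keep the smallest output $S$ that contains a face of every client. By Lemma 12, with probability at least $3/4$,
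$$\sigma\tau/2\le|S|\le2\rho\sigma\tau .$$
This determines $\tau$ within a factor of $4\rho$, which is $\mathcal{NP}$-hard for $r>8\rho+2$.

**Theorem 13** *Let $1\le p\le2$, $b<3^{1/p}$, and $\rho\ge1$ be constants. In $\ell_p$ of sufficiently high dimension, there is a fractional solution $(x,y)$ for which every integer solution of stretch $b$ has facility cost more than $\rho f(y)$. Furthermore, unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no polynomial-time algorithm for the $k$-supplier problem in $\ell_p$ of unbounded dimension opens at most $\rho k$ facilities and comes within a factor of $b$ of the optimal radius.*

For $1<p\le2$, we do not know whether stretch exactly $3^{1/p}$ can be achieved at constant cost. We also do not know the threshold for $2<p<\infty$, or for the Euclidean version of the 2-level problem of [21].

## References

[1] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *Proceedings of the 14th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 801–802, 2003.

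[2] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2:137–172, 1992.

[3] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 28:669–709, 2015.

[4] S. Bandyapadhyay, S. Bhowmick, T. Inamdar, and K. Varadarajan. Capacitated covering problems in geometric spaces. arXiv:1707.05170, 2017.

[5] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[6] V. Cohen-Addad, Karthik C. S., and E. Lee. Johnson coverage hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. In *Proceedings of the 33rd Annual ACM-SIAM Symposium on Discrete Algorithms*, 2022.

[7] R. Dabas, S. Khuller, and M. Maiti. Individually fair facility location. arXiv:2611.16138, 2026.

[8] T. Feder and D. Greene. Optimal algorithms for approximate clustering. In *Proceedings of the 20th Annual ACM Symposium on Theory of Computing*, pages 434–444, 1988.

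[9] V. Guruswami and S. Sandeep. Approximate hypergraph vertex cover and generalized Tuza's conjecture. arXiv:2008.07344, 2020.

[10] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[11] D. G. Harris, S. Li, T. Pensyl, A. Srinivasan, and K. Trinh. Approximation algorithms for stochastic clustering. *J. Mach. Learn. Res.*, 20, 2019.

[12] D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33:533–550, 1986.

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5):223–228, 1980.

[14] E. Lee, V. Nagarajan, and L. Wang. On some variants of Euclidean $k$-supplier. arXiv:2112.01700, 2021.

[15] E. Lee and K. Shin. Facility location on high-dimensional Euclidean spaces. arXiv:2501.18105, 2025.

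[16] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *Proceedings of the 24th Annual ACM Symposium on Theory of Computing*, pages 771–782, 1992.

[17] V. Nagarajan, B. Schieber, and H. Shachnai. The Euclidean $k$-supplier problem. *Math. Oper. Res.*, 45:1–14, 2020.

[18] S. Sachdeva and R. Saket. Nearly optimal NP-hardness of vertex cover on $k$-uniform $k$-partite hypergraphs. arXiv:1105.4175, 2011.

[19] D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 201:925–992, 2015.

[20] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.

[21] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proceedings of the 29th Annual ACM Symposium on Theory of Computing*, pages 265–274, 1997.
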